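# Closing the Score Matching Gap in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are evaluated through an evidence lower bound (ELBO), which overestimates the Kullback–Leibler (KL) divergence from the data by the *score matching gap*. Known refinements reweight the score matching loss, and can remain proportional to the dimension for a perfect model. We study how much of the gap a polynomial-time computation can remove. Suppose that the network has one-sided Lipschitz constant $M<1$ and that its Jacobian varies by at most $m\le c(1-M)$. We construct a polynomial-time ELBO whose gap is at most $O(m^2/(1-M)^2)$ times *the KL divergence itself*, plus an additive term. This holds for every data distribution with a finite fourth moment, uniformly in dimension, horizon and step size. For smooth neural networks of any width, the additive term per dimension is exponentially small in the inverse squared curvature. The order $m^2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $M>1$, certifying a perfect model can take exponentially many network calls. The main step shows that a Langevin diffusion on trajectories predicts the optimal encoder even when it has not mixed.

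## 1 Introduction

A diffusion model (DM) generates data by reversing a noising process, with a network $s^\theta$ in place of the unknown score $s$. The density of its output law $\nu$ is an integral over all trajectories. The divergence from the data distribution $\mu$ is therefore replaced by a tractable bound. For the Ornstein–Uhlenbeck forward process with marginals $\mu_t$, it reads (Song et al., 2021)
$$
\mathrm{KL}(\mu|\nu)\le \frac14\int_0^T \mathbb E_{\mu_t}|s(t,\cdot)-s^\theta(t,\cdot)|^2\,dt+\mathrm{KL}(\mu_T|\gamma^d).\tag{1}
$$

**The score matching gap.** Dupuis et al. (2026) gave this name to the slack in (1), and asked whether it can be reduced. They proved that a one-sided Lipschitz constant $M$ for $s^\theta$ allows a decaying time weight in the loss, with exponential decay when $M<1$. Strasman et al. (2026) and Giapitzakis et al. (2026) obtain related forgetting estimates in total variation from properties of the data.

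These bounds depend on the size of the score error, so they cannot be comparable to the true divergence. For example, take $\mu=\gamma^d$ and $s^\theta(t,x)=\Omega x$ with $\Omega$ antisymmetric. Then $M=0$ and $\nu=\mu$, yet the loss equals $\|\Omega\|_F^2$ at every noise level.

**Computing a better bound.** The gap vanishes when the noising process is replaced by the model's own posterior over trajectories (Huang et al., 2021). The difficulty is to compute it. Importance weighting (Burda et al., 2016) typically needs a number of samples exponential in the gap (Chatterjee and Diaconis, 2018). Annealed importance sampling (Neal, 2001; Wu et al., 2017) is tight when the posterior mixes. The probability flow ODE gives the likelihood of a different model (Lu et al., 2022).

Posterior sampling is hard in general (Gupta et al., 2024), and guarantees such as those of Nickl and Wang (2020) and Xun et al. (2025) concern well-specified observations. Evaluation is a misspecified problem: if $\mathrm{KL}(\mu|\nu)$ is of order $d$, the data may lie in a set of exponentially small model probability. This leads to our question:

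> *Can a polynomial-time procedure bound the KL divergence within a constant factor, whatever the data?*

**Contributions.** Let $m$ bound the variation of the network's Jacobian, and let $\kappa$ measure its curvature. If $M<1$ and $m\le c(1-M)$, we construct in polynomial time an ELBO whose associated bound $\mathcal U$ satisfies, for smooth neural networks,
$$
\mathrm{KL}(\mu|\nu)\le \mathcal U\le \mathrm{KL}(\mu|\nu)+\frac{Cm^2}{(1-M)^2}\Big(\mathrm{KL}(\mu|\nu)+d\,e^{-c(1-M)^3/\kappa^2}\Big)+\varepsilon .
$$
The constants are absolute. To our knowledge, this is the first efficiently computable bound for nonlinear DMs with a dimension-free multiplicative guarantee on arbitrary data. It lets one rank models by their true divergence from held-out samples (Corollary 3.7). Two lower bounds complete the picture, as summarized below with $a=1-M$.

| Regime | Result | Statement |
|---|---|---|
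| $M<1$, $m\le ca$ | Gap $\lesssim (m/a)^2(\mathrm{KL}+de^{-ca^3/\kappa^2})+\varepsilon$ in polynomial time | Thm. 3.6, Cor. 4.2 |
| $M=0$, fixed $m>0$ | Gap $\le cm^2\,\mathrm{KL}+d$ is NP-hard to achieve | Thm. 4.3 |
| $M>1$, any $m>0$ | Gap $<d$ can need $2^{\Omega(d)}$ queries, even if $\mathrm{KL}=0$ | Prop. 3.1 |

**Technical innovations.** We never sample the posterior. We only use distributions with small Fisher information relative to it. Langevin dynamics produces these without convexity (Balasubramanian et al., 2022), and Liu et al. (2024) showed that they can suffice for inference. We compare such a distribution with the posterior through the Knothe–Rosenblatt coupling, familiar from Talagrand (1996). Because this coupling respects time, the noise in the nonconvex terms can be replaced by its conditional mean. An averaging argument in the style of Bismut (1984) dominates that mean by a Gaussian. The remaining nonconvexity is then paid for by relative entropy, which produces the factor $\mathrm{KL}(\mu|\nu)$.

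Proofs are deferred to the appendix.

**Notation.** We write $\gamma^d=\mathrm N(0,\mathrm I_d)$ and $G\sim\gamma^d$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The relative Fisher information is $\mathscr I(q|\pi)=\mathbb E_q|\nabla\log(q/\pi)|^2$. In statements of bounds, $c$ and $C$ are positive absolute constants.

## 2 Setup and Technical Background

### 2.1 Background on Diffusion Models

We study the Euler discretization of the backward process of Dupuis et al. (2026). Fix $h\in(0,1/2]$ and $N\ge1$. Put $t_k=(N-k)h$ and $s_k=s^\theta(t_k,\cdot)$. The sampler is
$$
X_0\sim\gamma^d,\qquad X_{k+1}=F_k(X_k)+\sqrt{2h}\,\xi_k,\qquad F_k(x)=x+h(s_k(x)-x),\tag{2}
$$
with independent $\xi_k\sim\gamma^d$. Let $\nu$ be the law of $X_N$ and $p$ its density. Each $s_k$ is smooth with a Lipschitz Jacobian, and $\mu$ has a finite fourth moment.

Our algorithm uses real arithmetic, random draws, and queries to $s_k$ and its vector–Jacobian products. *Polynomial* means polynomial in $d$, $N$, $1/h$, $1/(1-M)$, $1/\varepsilon$, and given bounds on $|s_k(0)|$, $\mathrm{Lip}(\nabla s_k)$ and the fourth moment of $\mu$. The letter $\Lambda$ denotes a polynomial quantity that may change from line to line.

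### 2.2 Certificates and Regularity

**Definition 2.1.** A *certificate* is a randomized procedure that, given a network and a point $x$, returns $\ell(x)$ with $\mathbb E e^{\ell(x)}\le p(x)$. Its gap on $\mu$ is
$$
\mathrm{Gap}=\mathbb E[\log p(x)-\ell(x)]\ge0,\qquad x\sim\mu .
$$

The usual ELBO and its importance-weighted and annealed versions are certificates. Each certificate gives the bound $\mathcal U=\mathrm{KL}(\mu|\nu)+\mathrm{Gap}$. As with (1), this bound is known up to a constant depending only on the data: it equals $-\mathbb E\ell(x)$ minus the entropy of $\mu$.

**Assumption 2.2** ($(M,m)$-regularity). There are $M\ge0$ and $m>0$ such that, for all $k,x,x'$,
$$
\|\nabla F_k(x)\|\le1+(M-1)h,\qquad \|\nabla s_k(x')-\nabla s_k(x)\|\le m .
$$

The first inequality is the discrete form of the one-sided Lipschitz condition. It holds if $s_k$ is $M$-Lipschitz. It also holds if $s_k$ is $L$-Lipschitz with one-sided constant $M'<M$ and $h\le2(M-M')/(1+L)^2$. The second inequality does not restrict the linear part of the network.

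For $M<1$, set $a=1-M$, $r=1-ah$ and $\lambda=a^{3/2}/24$.

**Definition 2.3.** The *curvature excess* is $\Xi=\sup_{k,x}\mathbb E[\chi_{k,x}(G)^2]$, where
$$
\chi_{k,x}(w)=\sup_{x'}\Big\{\big|(\nabla s_k(x')-\nabla s_k(x))^\top w\big|-\lambda|x'-x|\Big\}.
$$

The function $\chi_{k,x}$ is nonnegative, convex and $m$-Lipschitz. Section 4.1 bounds $\Xi$ for neural networks.

## 3 Computational Study of the Score Matching Gap

We start with a negative result. Above $M=1$, even a tiny nonlinearity makes the gap impossible to close efficiently.

**Proposition 3.1.** *Let $M>1$, $m\in(0,1]$, $h=1/2$, and let $d$ be large. There is a family of $(M,m)$-regular networks, with $N=O_M(\log(d/m))$ and $\mathrm{Lip}(\nabla s_k)\le m$, with the following property. Every certificate for this family that makes at most $2^{d/11}$ queries has $\mathrm{Gap}\ge d$ on $\mu=\nu$, for some member of the family.*

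In the rest of this section, Assumption 2.2 holds with $M<1$.

### 3.1 Writing the Gap as a Control Error

We drive the sampler by a single continuous path $W$ with $W_0=0$. Put $S=1+2h(N-1)$. Split $[0,S)$ into consecutive half-open intervals: $I_0$ has length $1$, and $I_1,\dots,I_{N-1}$ have length $2h$.

On $I_0$, let $y_\tau=W_\tau$. Let $X_j$ be the limit of $y_\tau$ at the right end of $I_j$. On $I_{j+1}$, the process $y$ restarts from $F_j(X_j)$ and follows the increments of $W$. If $W$ is a Brownian motion and we add a last Gaussian step to obtain $X_N$, we recover (2). Call this joint law $\mathbb P$.

Let $H_\tau(y,x)$ be the density of $X_N$ at $x$ given $y_\tau=y$, and let $u_\tau=\nabla_y\log H_\tau$. Write $\varphi$ for the density of $\mathrm N(0,2h\mathrm I_d)$. The next identity is classical (Föllmer, 1985; Boué and Dupuis, 1998; Tzen and Raginsky, 2019).

**Lemma 3.2.** *Let $B$ be a Brownian motion, $\alpha$ a bounded progressive process, and $W=B+\int_0^\cdot\alpha$. Define*
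$$
Z=\varphi\big(x-F_{N-1}(X_{N-1})\big)\exp\Big(-\int_0^S\alpha\cdot dB-\frac12\int_0^S|\alpha|^2\Big).\tag{3}
$$
*Then $\mathbb EZ=p(x)$, and $\log p(x)-\mathbb E\log Z=\frac12\mathbb E\int_0^S|\alpha_\tau-u_\tau(y_\tau,x)|^2d\tau$.*

Every such control therefore gives a certificate. It remains to approximate $u$.

### 3.2 Estimating the Optimal Control without Mixing

Fix $\tau\in I_j$, and let $v\in(0,1]$ be the time remaining in $I_j$. Given $y_\tau=y$ and $X_N=x$, the trajectory $\omega=(x_j,\dots,x_{N-1})$ has law $\pi\propto e^{-V}$, where $x_N=x$ and
$$
V(\omega)=\frac{|x_j-y|^2}{2v}+\sum_{k=j}^{N-1}\frac{|x_{k+1}-F_k(x_k)|^2}{4h}.
$$
Define the residuals
$$
e_{j-1}=\frac{x_j-y}{v},\qquad e_k=\frac{x_{k+1}-F_k(x_k)}{2h}\quad(j\le k<N).
$$
Differentiating the first Gaussian factor gives $u_\tau(y,x)=\mathbb E_\pi e_{j-1}$. We replace $\pi$ by a distribution that is only locally stationary.

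**Lemma 3.3.** *Let $\eta\in(0,1)$ and $|y|+|x|\le R$. There is a density $q$, with finite second moment and $\mathscr I(q|\pi)\le\eta$, such that $\mathbb E_qe_{j-1}$ can be estimated with mean squared error $\eta$. The running time is polynomial, including in $R$, $1/v$ and $1/\eta$.*

The distribution $q$ may sit in a metastable state far from $\pi$. To measure the resulting error, put $\sigma_k^2=e^{-at_k}/t_k$ and define the following functions of $(X_k,X_N)$:
$$
\bar e_k=\mathbb E_{\mathbb P}\Big[\frac{X_{k+1}-F_k(X_k)}{2h}\,\Big|\,X_k,X_N\Big],\qquad \chi_k=\chi_{k,X_k}(\bar e_k/\sigma_k).
$$

**Lemma 3.4.** *For every $k$, $\ \log\mathbb E_{\mathbb P}\exp\big(\chi_k^2/(4m^2)\big)\le \Xi/(2m^2)$.*

The next proposition is the main estimate. It holds for every $(y,x)$, however unlikely under the model.

**Proposition 3.5.** *Suppose $m\le a/4$. There are numbers $\beta_{jk}\ge0$, depending only on $a,h,N$, with $\sum_k\beta_{jk}\le9a^{-1/2}e^{-at_j/4}$, such that the following holds. If $q$ has finite second moment and $\mathscr I(q|\pi)\le\eta$, then*
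$$
|\mathbb E_qe_{j-1}-u_\tau(y,x)|\le\sum_{k=j}^{N-1}\beta_{jk}\,(\mathbb E_\pi\chi_k^2)^{1/2}+5N\sqrt{\frac{\eta}{ah}} .
$$

### 3.3 Closing the Gap under Contraction

The certificate has parameters $R,n,\eta,\varepsilon'$. On input $x$, it proceeds as follows.

1. Split each $I_j$ into $n$ equal cells. At the left endpoint $\tau$ of a cell, stop if $|y_\tau|+|x|>R$.
2. Otherwise, compute the estimate of Lemma 3.3. Project it onto the ball of radius $\Lambda(1+R)$, which contains $u_\tau(y_\tau,x)$ by Lemma B.1. Use the result as the control $\alpha$ on that cell.
3. Define $Z$ by (3) if the run never stopped, and set $Z=0$ otherwise. Let $Z_0$ be the weight (3) of an independent run with $\alpha=0$.
4. Return $\ell(x)=\log\big((1-\varepsilon')Z+\varepsilon'Z_0\big)$.

By Lemma 3.2, this is a certificate for any choice of the parameters.

**Theorem 3.6.** *Suppose that Assumption 2.2 holds with $M<1$ and $m\le(1-M)/120$. For every $\varepsilon\in(0,1)$, the parameters can be chosen so that the certificate runs in polynomial time and, for every $\mu$ obeying the given moment bound,*
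$$
\mathrm{Gap}\le\frac{C}{(1-M)^2}\Big(m^2\,\mathrm{KL}(\mu|\nu)+\Xi\Big)+\varepsilon .
$$

The proof is a self-bounding argument. Let $\Gamma$ be the total control error. The states visited by the algorithm have relative entropy at most $\mathrm{KL}(\mu|\nu)+\Gamma$ with respect to the model. Lemma 3.4 and Proposition 3.5 bound $\Gamma$ by $O(m^2/a^2)$ times this entropy, plus the excess term. The copy of $\Gamma$ on the right is then absorbed.

**Corollary 3.7** (Model selection). *Let two samplers with laws $\nu_1,\nu_2$ satisfy the hypotheses of Theorem 3.6, with excess at most $\Xi$. From polynomially many samples of $\mu$, and in polynomial time, one can select an index $i$ such that, with probability at least $2/3$,*
$$
\mathrm{KL}(\mu|\nu_i)\le\Big(1+\frac{Cm^2}{a^2}\Big)\min_{l}\mathrm{KL}(\mu|\nu_l)+\frac{C\,\Xi}{a^2}+\varepsilon .
$$

## 4 Neural Networks and Optimality

### 4.1 Bounds for Neural Networks

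At each step, consider a network of the form
$$
z(x)=Ax+U\psi(z(x))+b,\qquad s(x)=Lx+O\psi(z(x))+b'.\tag{4}
$$
Here $z$ collects all pre-activations and $U$ is strictly lower triangular. The smooth activation $\psi$ acts coordinatewise and is normalized so that $|\psi'|,|\psi''|\le1$. This covers dense, convolutional and residual layers. The weights may depend arbitrarily on the step.

Let $D_x=\mathrm{diag}\,\psi'(z(x))$. Let $\ell_{\rm in}$ bound the Lipschitz constant of $z$, and let $\ell_{\rm out}$ bound the norm of the backpropagation matrix $O(\mathrm I-D_xU)^{-1}$, uniformly over points and steps.

**Proposition 4.1.** *Put $m=2\ell_{\rm in}\ell_{\rm out}$ and $\kappa=\ell_{\rm in}^2\ell_{\rm out}$. The Jacobian of (4) varies by at most $m$, and*
$$
\Xi\le m^2d\,\exp\big(-\lambda^2/(2\kappa^2)\big).
$$

The width does not appear. For a perceptron with $P$ hidden layers of spectral norm at most $1$ and an output layer of norm $w$, one can take $m=2wP$ and $\kappa=wP^{3/2}$. Substituting into Theorem 3.6 gives the bound announced in the introduction.

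**Corollary 4.2.** *For networks of the form (4), under the hypotheses of Theorem 3.6,*
$$
\mathrm{Gap}\le\frac{Cm^2}{a^2}\Big(\mathrm{KL}(\mu|\nu)+d\,e^{-ca^3/\kappa^2}\Big)+\varepsilon .
$$

Up to $\varepsilon$, the guarantee is purely multiplicative whenever the divergence per dimension exceeds $e^{-ca^3/\kappa^2}$. If $\kappa^2\le ca^3/\log(2d/\varepsilon)$, it is multiplicative for all data, and a perfect model has gap $O(\varepsilon)$.

### 4.2 Optimality of the Factor

**Theorem 4.3.** *There is an absolute $c>0$ such that the following holds for every fixed $m\in(0,1]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time certificate achieves*
$$
\mathrm{Gap}\le c\,m^2\,\mathrm{KL}(\mu|\nu)+d
$$
*for all $(0,m)$-regular networks and all data. This remains true for networks with one hidden layer and $\Xi=o(1)$, even when the weights are given.*

The best polynomial-time approximation ratio at $M=0$, for small $m$ and negligible excess, is therefore $1+\Theta(m^2)$. Hardness of exactly inverting a generative network was shown by Lei et al. (2019). Theorem 4.3 gives a hardness of approximation whose order matches Theorem 3.6.

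## 5 Conclusion

For contractive, weakly nonlinear diffusion models, polynomial computation reduces the score matching gap to a small fraction of the KL divergence, up to an explicit additive term. This requires only a moment bound on the data, and the order of the fraction is optimal. The value $M=1$, which delimits exponential forgetting in Dupuis et al. (2026), is also a computational threshold.

**Limitations & future works.** The positive result needs $m$ to be a small multiple of $1-M$, so it does not cover strongly nonlinear networks. We do not know whether the additive term can be removed at constant curvature. Proposition 4.1 does not treat ReLU or attention layers. The lower bounds are proved for $h=1/2$. The constants and the degree of the polynomial are not optimized, and we make no claim about practical cost.

---

# Appendix

Appendix A collects standard tools. Appendices B and C prove the results of Sections 3 and 4.

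## A Additional technical background

We use three classical facts.

**(F1)** If $f$ is $1$-Lipschitz, then $\log\mathbb Ee^{f(G)^2/4}\le\frac12\mathbb Ef(G)^2$ (Aida et al., 1994).

**(F2)** Let $\rho_1,\rho_2$ be densities on $\mathbb R$ with finite second moments and finite Fisher information. If $(\omega_1,\omega_2)$ is their monotone coupling, then
$$
\mathbb E\big[\big((\log\rho_1)'(\omega_1)-(\log\rho_2)'(\omega_2)\big)(\omega_1-\omega_2)\big]\ge0 .
$$
This is displacement convexity of the entropy (Ambrosio et al., 2008, Sections 10.1 and 10.4).

**(F3)** The laws $q_t$ of a nonexplosive Langevin diffusion with smooth invariant density $\pi$ satisfy $\int_0^\infty\mathscr I(q_t|\pi)dt\le\mathrm{KL}(q_0|\pi)$. Moreover, $\mathscr I(\cdot|\pi)$ is convex (Bakry et al., 2014).

**Lemma A.1.** *Let $q,\pi$ be densities on a Euclidean space, with finite second moments and finite Fisher information. There is a coupling $(\omega,\omega')$ such that $\omega_{\le i}$ and $\omega'_{\le i}$ generate the same $\sigma$-field up to null sets, for each $i$, and*
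$$
\mathbb E\langle\nabla\log q(\omega)-\nabla\log\pi(\omega'),\omega-\omega'\rangle\ge0 .
$$

*Proof.* Take independent uniform variables $\zeta_i$. Let $\omega_i$ and $\omega_i'$ be the $\zeta_i$-quantiles of $q(\cdot|\omega_{<i})$ and $\pi(\cdot|\omega'_{<i})$. These conditional laws are almost surely atomless, so both prefixes generate $\sigma(\zeta_{\le i})$.

Integrating out later coordinates shows that $\mathbb E[\partial_i\log q(\omega)\,|\,\zeta_{\le i}]$ is the score of $q(\cdot|\omega_{<i})$ at $\omega_i$. In particular, this score is square integrable. The same holds for $\pi$. Since $\omega_i-\omega_i'$ depends only on $\zeta_{\le i}$, we can apply (F2) conditionally on $\zeta_{<i}$ and sum over $i$. ∎

## B Omitted proofs of Section 3

### B.1 Proof of Proposition 3.1

**Construction.** Let $d_1=\lfloor d/10\rfloor$ and $d_2=d-d_1$, and write $x=(z,z')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. A codebook assigns a word $w_\varsigma\in\{-8,8\}^{d_2}$ to each $\varsigma\in\{-1,1\}^{d_1}$. Fix a smooth even function $\vartheta:\mathbb R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $[-1,1]$. Put
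$$
\Theta(z)=\prod_i\vartheta(z_i/b),\qquad f(z)=\Theta(z)\,w_{\mathrm{sign}(z)},\qquad b=Cd/m .
$$
Then $f$ is smooth, with $\|\nabla f\|\lesssim d/b$ and $\mathrm{Lip}(\nabla f)\lesssim d^{3/2}/b^2$.

Let $\varrho=(1+M)/2$. Define $F_k(x)=(\varrho z,0)$ for $k<N-1$, and $F_{N-1}(x)=(0,f(z))$. The networks $s_k(x)=2F_k(x)-x$ have the required regularity if $C$ is large. Take the smallest $N$ with $\varrho^{N-1}\ge100d_1b$.

The output is $x=(0,f(z))+\xi$, where $z$ is an isotropic Gaussian with coordinate standard deviation at least $\varrho^{N-1}$. Hence $\Theta(z)=1$ with probability at least $0.99$.

**Indistinguishability.** Draw the codebook $w$ uniformly, draw $x$ as above, and let $\varsigma=\mathrm{sign}(z)$. Obtain $w'$ by resampling the word $w_\varsigma$. Since $\Theta(z)$ does not depend on the signs of $z$, the index $\varsigma$ is independent of $(x,w')$.

Each query involves at most one word. The runs on $(x,w)$ and $(x,w')$,  with the same internal randomness, therefore coincide except with probability $2^{d/11-d_1}=o(1)$. By Markov's inequality, the second run returns $\ell\le\log p_{w'}(x)+3$ with probability at least $0.95$.

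**Comparison of densities.** Hoeffding's inequality gives $\langle w_\varsigma,w'_{\varsigma'}\rangle\le32d_2$ for all $\varsigma'$, except with probability $2^{d_1}e^{-d_2/8}=o(1)$. On this event, $|w_\varsigma-tw'_{\varsigma'}|^2\ge48d_2$ for all $t\in[0,1]$. If also $\Theta(z)=1$ and $|\xi|\le1.1\sqrt d$, then
$$
(2\pi)^{d/2}p_{w'}(x)\le e^{-12d},\qquad (2\pi)^{d/2}p_w(x)\ge0.99\cdot2^{-d_1}e^{-|\xi|^2/2}\ge e^{-d}.
$$
So $\log p_w(x)-\ell\ge11d-3$ with probability at least $0.9$. Every certificate satisfies $\mathbb E(\ell-\log p)_+\le1$. The gap averaged over codebooks is thus at least $d$. ∎

### B.2 Technical lemmas

**Lemma B.1.** *Let $\tau,\tau'\in I_j$ and $\rho=1+|y|+|y'|+|x|$. Then*
$$
|u_\tau(y,x)|\le\Lambda(1+|y|+|x|),\qquad |u_\tau(y,x)-u_{\tau'}(y',x)|\le\Lambda\rho^3\big(|y-y'|+|\tau-\tau'|^{1/2}\big).
$$

*Proof.* View $\Psi=|x-F_{N-1}(X_{N-1})|^2/(4h)$ as a function of $X_j=y+\sqrt v\,G$ and of the later noises. Every $\nabla F_k$ has norm at most $1$. By the chain rule, the derivatives in $X_j$ satisfy $|\nabla\Psi|\le\Lambda\sqrt\Psi$ and $\|\nabla^2\Psi\|\le\Lambda(1+\sqrt\Psi)$.

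We have $H_\tau=\varphi(0)\mathbb Ee^{-\Psi}$ and $u_\tau=-\langle\nabla\Psi\rangle$, where $\langle\cdot\rangle$ denotes expectation tilted by $e^{-\Psi}$. The tilt decreases with $\Psi$, so $\langle\Psi^2\rangle\le\mathbb E\Psi^2\le\Lambda\rho^4$. The tilted law has relative entropy at most $-\log\mathbb Ee^{-\Psi}\le\mathbb E\Psi$. The Donsker–Varadhan inequality then gives $\langle|G|^2\rangle\le\Lambda\rho^2$.

The derivatives of $u$ in $y$ and in $\sqrt v$ are bounded by
$$
\big\langle(\|\nabla^2\Psi\|+|\nabla\Psi|^2)(1+|G|)\big\rangle+\langle|\nabla\Psi|\rangle\big\langle|\nabla\Psi|(1+|G|)\big\rangle\le\Lambda\rho^3 .
$$
Both claims follow. ∎

*Proof of Lemma 3.2.* Girsanov's theorem gives $\mathbb EZ=p(x)$. On each $I_j$, the function $H$ solves the backward heat equation. The process $H_\tau(y_\tau,x)$ is continuous across the junctions. It starts at $p(x)$ and ends at $H_S:=\varphi(x-F_{N-1}(X_{N-1}))$. Itô's formula gives $d\log H=u\cdot dW-\frac12|u|^2d\tau$. Therefore
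$$
\log H_\tau-\int_0^\tau\alpha\cdot dB-\frac12\int_0^\tau|\alpha|^2=\log p(x)-\mathcal L_\tau,\tag{5}
$$
where
$$
\mathcal L_\tau=\int_0^\tau(\alpha-u)\cdot dB+\frac12\int_0^\tau|\alpha-u|^2 .
$$
The stochastic integral is a square-integrable martingale by Lemma B.1. Take expectations at $\tau=S$. ∎

*Proof of Lemma 3.3.* Here $\Lambda$ may also depend polynomially on $R$, $1/v$ and $1/\eta$.

Let $q_0$ be the law of the trajectory started from $\mathrm N(y,v\mathrm I_d)$, without conditioning on $X_N$. Since $\pi\propto q_0e^{-\Psi}$, we have $\mathrm{KL}(q_0|\pi)\le\mathbb E_{q_0}\Psi\le\Lambda$. Run $dY=-\nabla V(Y)dt+\sqrt2\,dB$ from $q_0$. Let $q$ be the law of $Y$ at a uniform time in $[0,t_*]$. By (F3), a polynomial $t_*$ gives $\mathscr I(q|\pi)\le\eta$.

It remains to simulate. The function $V$ is a squared norm of a map whose first two derivatives are bounded by $\Lambda$. With $\mathcal V=\sqrt{1+V}$, this gives
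$$
|\nabla\mathcal V|\le\Lambda,\qquad\|\nabla^2V\|\le\Lambda\mathcal V,\qquad \operatorname{tr}\nabla^2\mathcal V-\nabla V\cdot\nabla\mathcal V\le\frac{\operatorname{tr}\nabla^2V}{2\mathcal V}\le\Lambda .
$$
By Itô's formula, every fixed moment of $\sup_{t\le t_*}\mathcal V(Y_t)$ is polynomial. Hence $q$ has finite second moment and $\mathbb E_q|e_{j-1}|^2\le\Lambda$. Also,
$$
\mathbb E|\nabla V(Y_t)-\nabla V(Y_{t'})|^2\le\Lambda|t-t'|\qquad(t,t'\le t_*).
$$

The drift grows at most linearly, so Girsanov's theorem applies. It bounds the relative entropy of the law of $Y$, with respect to its interpolated Euler scheme of step $\delta$, by $\Lambda\delta$. Pinsker's inequality then shows that we can sample $q$ within total variation $\sqrt{\Lambda\delta}$.

Average $n'$ independent copies of $e_{j-1}$, each projected onto the ball of radius $b$. The bias is at most $\Lambda/b+2b\sqrt{\Lambda\delta}$, and the variance is at most $b^2/n'$. Polynomial values of $b$, $1/\delta$ and $n'$ give the claim. ∎

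### B.3 Proof of Lemma 3.4

Write $J_k=\nabla F_k(x_k)$. For $j\le k<N$,
$$
\nabla_{x_k}V=e_{k-1}-J_k^\top e_k.\tag{6}
$$
Under $\pi$, integration by parts shows that (6) has mean zero given $x_j,\dots,x_{k-1}$. Apply this to the bridge started from $X_k$, and iterate. For $k\le l<N$, we get
$$
\bar e_k=\mathbb E_{\mathbb P}\big[J_{k+1}^\top\cdots J_l^\top\xi_l/\sqrt{2h}\ \big|\ X_k,X_N\big].\tag{7}
$$

Choose weights $w_{kl}\propto r^{-2(l-k)}$ summing to $1$ over $k\le l<N$, and put $i=N-k$. The arithmetic–geometric mean inequality and $r\ge1/2$ give
$$
\sum_lw_{kl}^2r^{2(l-k)}=\Big(\sum_{l=0}^{i-1}r^{-2l}\Big)^{-1}\le\frac{r^{i-1}}{i}\le2h\sigma_k^2.\tag{8}
$$
Averaging (7), we find that $\bar e_k/\sigma_k$ is a conditional expectation of $\sum_lA_l\xi_l$. Each matrix $A_l$ depends only on $X_k,\dots,X_l$. By (8), $\|A_l\|\le c_l$ for deterministic numbers with $\sum_lc_l^2\le1$.

If $\|A\|\le c'$, then $c'G$ has the law of $A\xi$ plus an independent centered Gaussian. Jensen's inequality thus lets us replace the last term of the sum by an independent isotropic Gaussian, inside any convex function. Proceeding backwards in $l$, we obtain
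$$
\mathbb E_{\mathbb P}[f(\bar e_k/\sigma_k)\,|\,X_k]\le\mathbb Ef(G)
$$
for every nonnegative convex $f$, which may depend on $X_k$. Take $f=\exp(\chi_{k,X_k}^2/(4m^2))$ and apply (F1) to $\chi_{k,X_k}/m$. ∎

### B.4 Proof of Proposition 3.5

Since $\nabla V$ grows at most linearly, $q$ and $\pi$ have finite Fisher information. Couple them by Lemma A.1, ordering the coordinates by time. Primes refer to $\omega'\sim\pi$. Let $\mathcal F_k$ be the common $\sigma$-field up to block $k$, with $\mathcal F_{j-1}$ trivial. Set
$$
\Delta_k=x_k-x_k',\qquad\Delta_N=0,\qquad g=\nabla\log(q/\pi)(\omega),\qquad\bar\chi_k=(\mathbb E_\pi\chi_k^2)^{1/2}.
$$
Lemma A.1 gives
$$
\mathbb E\langle\nabla V(\omega)-\nabla V(\omega'),\Delta\rangle\le\mathbb E\langle g,\Delta\rangle.\tag{9}
$$
By the Markov property, $\mathbb E[e_k'|\mathcal F_k]=\bar e_k$, evaluated at $(x_k',x)$. With $\chi_k$ evaluated at the same point, Definition 2.3 gives
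$$
|(J_k-J_k')^\top\bar e_k|\le h\sigma_k\big(\lambda|\Delta_k|+\chi_k\big).\tag{10}
$$
We also use two bounds that follow by comparing sums with integrals:
$$
\Sigma_j:=\sum_{k=j}^{N-1}h\sigma_k\le\min\Big(2\sqrt{t_j},\frac3{\sqrt a}\Big),\qquad \Sigma_j':=\sum_{k=j}^{N-1}r^{k-j}h\sigma_k\le2\sqrt{t_j}\,e^{-at_j/2}.\tag{11}
$$
For the second, use $r^{k-j}\le e^{-a(t_j-t_k)/2}$.

**Step 1: the residuals control the trajectories.** Define
$$
\mathcal E=\frac{|\Delta_j|^2}{v}+2h\sum_{k=j}^{N-1}|e_k-e_k'|^2,\qquad \mathcal D^2=\frac2a\,\mathbb E\mathcal E<\infty .
$$
Contraction gives $|\Delta_{k+1}|\le r|\Delta_k|+2h|e_k-e_k'|$. By convexity of the square,
$$
|\Delta_{k+1}|^2\le(1-ah)|\Delta_k|^2+\frac{4h}{a}|e_k-e_k'|^2 .
$$
Summing, and using $v\le1$ and $a\le1$, we obtain
$$
\max_k|\Delta_k|^2\le\frac{2\mathcal E}{a},\qquad h\sum_k|\Delta_k|^2\le\frac{2\mathcal E}{a^2}.\tag{12}
$$

**Step 2: the residuals are close.** Summation by parts in (6) gives
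$$
\langle\nabla V(\omega)-\nabla V(\omega'),\Delta\rangle=\frac{|\Delta_j|^2}{v}+\sum_k\langle e_k-e_k',\Delta_{k+1}-J_k\Delta_k\rangle-\sum_k\langle e_k',(J_k-J_k')\Delta_k\rangle .
$$
By Assumption 2.2, the vector $\Delta_{k+1}-J_k\Delta_k$ differs from $2h(e_k-e_k')$ by at most $hm|\Delta_k|$. Cauchy–Schwarz and (12) show that the first two terms on the right sum to at least $(1-m/a)\mathcal E\ge\frac34\mathcal E$.

In the last sum, $(J_k-J_k')\Delta_k$ is $\mathcal F_k$-measurable. Under the expectation, we may therefore replace $e_k'$ by $\bar e_k$ and apply (10). Together with (9) and (12), this gives
$$
\frac{3a}{8}\mathcal D^2\le\lambda\Sigma_j\mathcal D^2+\mathcal D\sum_kh\sigma_k\bar\chi_k+\mathcal D\sqrt{N\eta}.
$$
Since $\lambda\Sigma_j\le a/8$ by (11), we conclude that
$$
\mathcal D\le\frac4a\Big(\sum_kh\sigma_k\bar\chi_k+\sqrt{N\eta}\Big).\tag{13}
$$

**Step 3: propagation to the first residual.** Let $f_k=\mathbb E[e_k-e_k'|\mathcal F_k]$. The quantity to bound is $|f_{j-1}|$.

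The $k$-th blocks of both scores have mean zero given $\mathcal F_{k-1}$. Subtracting the two versions of (6) therefore gives
$$
f_{k-1}=\mathbb E\big[J_k^\top f_k+(J_k-J_k')^\top\bar e_k+g_k\ \big|\ \mathcal F_{k-1}\big].
$$
Write $\|\cdot\|_2$ for the $L^2$ norm. By (10) and (12),
$$
\|f_{k-1}\|_2\le r\|f_k\|_2+h\sigma_k(\lambda\mathcal D+\bar\chi_k)+\sqrt\eta .
$$
Iterating, for every $j\le l<N$,
$$
|f_{j-1}|\le r^{l-j}\|e_l-e_l'\|_2+\lambda\Sigma_j'\mathcal D+\sum_kr^{k-j}h\sigma_k\bar\chi_k+N\sqrt\eta .
$$
Average over $l$ with the weights $w_{jl}$. By Cauchy–Schwarz and (8), the first term becomes at most $\sigma_j(\mathbb E\mathcal E)^{1/2}=\sigma_j\sqrt{a/2}\,\mathcal D$. Substituting (13) proves the inequality with
$$
\beta_{jk}=h\sigma_k\Big[\frac4a\Big(\sigma_j\sqrt{a/2}+\lambda\Sigma_j'\Big)+r^{k-j}\Big].
$$
The terms containing $\eta$ total at most $5N\sqrt{\eta/(ah)}$, because $\sigma_j\le h^{-1/2}$ and $\Sigma_j'\le 2/\sqrt a$. Finally, (11) gives
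$$
\sum_k\beta_{jk}\le\frac{4\sigma_j\Sigma_j}{\sqrt{2a}}+\frac32\Sigma_j'\le\Big(\frac{8}{\sqrt{2a}}+3\sqrt{t_j}\Big)e^{-at_j/2}\le\frac9{\sqrt a}e^{-at_j/4}.\qquad∎
$$

### B.5 Proof of Theorem 3.6

We may assume $K=\mathrm{KL}(\mu|\nu)<\infty$. Take $\varepsilon'=\varepsilon/(11S)$, and run the algorithm on $x\sim\mu$. Let $\tau_*$ be its stopping time, with $\tau_*=S$ if it never stops. Set $\alpha=0$ after $\tau_*$, and define
$$
\Gamma=\mathbb E\mathcal L_{\tau_*}=\frac12\mathbb E\int_0^{\tau_*}|\alpha-u|^2 .
$$
This is finite, because $\alpha$ is bounded and $u$ grows at most linearly.

**Step 1: stopping is cheap.** In this step, $\Lambda$ does not depend on $R,n,\eta$. We have $H\le\varphi(0)$, and Jensen's inequality gives $\log(\varphi(0)/p(x))\le\Lambda(1+|x|^2)$. Taking expectations in (5) yields
$$
\frac12\mathbb E\int_0^S|\alpha|^2\le\Gamma+\Lambda .
$$
Since $\sup_\tau|y_\tau|\le\Lambda(1+\sup_\tau|W_\tau|)$, the stopping probability $\varpi$ satisfies $\varpi\le\Lambda(1+\Gamma)/R^2$.

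If the run does not stop, then $\log p-\ell\le\mathcal L_{\tau_*}+2\varepsilon'$. Moreover $\mathbb Ee^{-\mathcal L_{\tau_*}}\le1$, so Jensen's inequality on the stopping event gives
$$
\mathbb E[\mathcal L_{\tau_*}\mathbf 1_{\tau_*=S}]\le\Gamma+\varpi\log(1/\varpi).
$$
If the run stops, then $\ell=\log(\varepsilon'Z_0)$. Averaging over $Z_0$ bounds $\log p-\ell$ by $\Lambda(1+|x|^2)$. Cauchy–Schwarz and the fourth moment of $\mu$ now give $\mathrm{Gap}\le\Gamma+2\varepsilon'+\Lambda\sqrt\varpi$. We can therefore fix a polynomial $R$ such that
$$
\mathrm{Gap}\le2\Gamma+3\varepsilon'.\tag{14}
$$

**Step 2: change of measure.** Let $\Phi\ge0$ be a function of $x$ and of the stopped path $W_{\cdot\wedge\tau_*}$. We claim that
$$
\mathbb E\Phi\le K+\Gamma+\log\mathbb E_{\mathbb P}e^\Phi,\tag{15}
$$
where $x=X_N$ under $\mathbb P$. By truncation, we may take $\Phi$ bounded. Jensen's inequality gives
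$$
\mathbb E\Phi-K-\Gamma\le\log\mathbb E\Big[e^{\Phi-\mathcal L_{\tau_*}}\Big(\frac{d\mu}{d\nu}(x)\Big)^{-1}\Big].
$$
By (5) and Girsanov's theorem, the expectation on the right is at most $\int\mathbb E[e^\Phi H_{\tau_*}(y_{\tau_*},x)]\,dx$, where $W$ is now a Brownian motion. For each $x$, the process $H_\tau$ is then a bounded martingale. Optional stopping identifies the integral with $\mathbb E_{\mathbb P}e^\Phi$, which proves (15).

Fix a left endpoint $\tau\in I_j$ and an index $k\ge j$. As a function of $(y,x)$, we have $\bar\chi_k^2=\mathbb E_{\mathbb P}[\chi_k^2\,|\,y_\tau=y,X_N=x]$. Apply (15) to $\Phi=\mathbf 1_{\tau<\tau_*}\bar\chi_k^2/(4m^2)$. Conditional Jensen and Lemma 3.4 give
$$
\mathbb E[\mathbf 1_{\tau<\tau_*}\bar\chi_k^2]\le\mathcal X:=4m^2(K+\Gamma)+2\Xi.\tag{16}
$$

**Step 3: absorbing the error.** Let $\tau'$ lie in the cell starting at $\tau$. On $\{\tau<\tau_*\}$,
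$$
\tfrac12|\alpha_{\tau'}-u_{\tau'}(y_{\tau'},x)|^2\le|\alpha_\tau-u_\tau(y_\tau,x)|^2+|u_\tau(y_\tau,x)-u_{\tau'}(y_{\tau'},x)|^2 .
$$
On this event, $y_\tau$, $x$ and $\alpha$ are polynomially bounded. By Lemma B.1, a polynomial $n$ makes the expected contribution of the second term at most $\varepsilon'$.

The projection in the algorithm can only decrease the first term. Apply Lemma 3.3, Proposition 3.5, Minkowski's inequality and (16). For an inverse-polynomial $\eta$, the expected contribution of the first term is at most $324a^{-1}e^{-at_j/2}\mathcal X+\varepsilon'$.

Since $\sum_j|I_j|e^{-at_j/2}\le1+4/a\le5/a$, summing over the cells gives
$$
\Gamma\le\frac{1620}{a^2}\big(4m^2(K+\Gamma)+2\Xi\big)+2S\varepsilon'.
$$
For $m\le a/120$, the coefficient of $\Gamma$ on the right is at most $1/2$. Hence $\Gamma\le C(m^2K+\Xi)/a^2+4S\varepsilon'$, and (14) gives the stated bound.

The algorithm calls Lemma 3.3 at most $nN$ times, always with $v\ge2h/n$. Its running time is therefore polynomial. ∎

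*Proof of Corollary 3.7.* We have $\ell\ge\log(\varepsilon'Z_0)$ and $\Pr(\ell>\log\varphi(0)+t)\le e^{-t}$. Hence $\mathbb E\ell^2\le\Lambda$. By Chebyshev's inequality, polynomially many samples estimate both $\mathbb E\ell_1$ and $\mathbb E\ell_2$ within $\varepsilon$, with probability at least $2/3$.

Select the index $i$ with the larger estimate. For each $l$,
$$
\mathbb E_\mu\log p_i\ge\mathbb E\ell_i\ge\mathbb E_\mu\log p_l-\mathrm{Gap}_l-2\varepsilon .
$$
Thus $\mathrm{KL}(\mu|\nu_i)\le\mathrm{KL}(\mu|\nu_l)+\mathrm{Gap}_l+2\varepsilon$. Apply Theorem 3.6 and rescale $\varepsilon$. ∎

## C Omitted proofs of Section 4

### C.1 Proof of Proposition 4.1

The matrix $T_x=D_x\nabla z(x)$ satisfies $T_x=D_x(A+UT_x)$. Subtracting this identity at two points gives
$$
\nabla s(x')-\nabla s(x)=Q_x\,(D_{x'}-D_x)\,\nabla z(x'),\qquad Q_x=O(\mathrm I-D_xU)^{-1}.
$$
The right side has norm at most $m$. Note that $Q_x$ does not depend on $x'$.

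Given $w$, put $\zeta=Q_x^\top w/\ell_{\rm out}$. Write $\zeta=\zeta^\flat+\zeta^\sharp$, where $\zeta^\flat$ clips each coordinate to $[-\lambda/\kappa,\lambda/\kappa]$. The bounds on $\psi''$ and $\psi'$ give
$$
|(D_{x'}-D_x)\zeta^\flat|\le\frac\lambda\kappa\,\ell_{\rm in}|x'-x|,\qquad|(D_{x'}-D_x)\zeta^\sharp|\le2|\zeta^\sharp| .
$$
Multiplying by $\ell_{\rm in}\ell_{\rm out}$ shows that $\chi_{k,x}(w)\le m|\zeta^\sharp|$.

For $w=G$, the coordinates $\zeta_i$ are centered Gaussians. Their variances satisfy $v_i\le1$ and $\sum_iv_i=\|Q_x\|_F^2/\ell_{\rm out}^2\le d$. Shifting the Gaussian integral gives $\mathbb E(|\zeta_i|-t)_+^2\le v_ie^{-t^2/2}$. Sum over $i$ with $t=\lambda/\kappa$. ∎

### C.2 Proof of Theorem 4.3

There is $\delta_0>0$ such that it is NP-hard to estimate, within additive error $\delta_0$, the largest fraction of edges cut in a cubic graph (Alimonti and Kann, 2000). Take a cubic graph with $n$ vertices and $d=3n/2$ edges, and call this fraction $\mathrm{cut}$.

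Let $A\in\mathbb R^{n\times d}$ be its signed incidence matrix divided by $\sqrt6$. Then $\|A\|\le1$, and
$$
\max_{|z|=1}\frac{|Az|_1^2}{n}=\max_{\varsigma\in\{-1,1\}^n}\frac{|A^\top\varsigma|^2}{n}=\mathrm{cut}.\tag{17}
$$

**The instance.** Take $N=1$ and $h=1/2$. With $\mathbf e$ the first basis vector, set
$$
F_0(z)=\frac{m}{4\sqrt n}\sum_{i=1}^n\Big(\sqrt{(Az)_i^2+n^2}-n\Big)\mathbf e,\qquad s_0(z)=2F_0(z)-z .
$$
This network is $(0,m)$-regular. It has the form (4), with $\psi(t)=\sqrt{1+t^2}-1$, $\ell_{\rm in}=1/n$ and $\ell_{\rm out}=mn/2$. Thus $\kappa=m/(2n)$, and $\Xi=o(1)$ by Proposition 4.1.

Let $R=n^3$, and let $\mu$ be uniform on $R\mathbf e+[0,1]^d$. Its entropy is zero.

**The likelihood.** For $x$ in the support of $\mu$, put $\rho(z)=|(z,x-F_0(z))|$. Then $p(x)=(2\pi)^{-d}\int e^{-\rho^2/2}dz$.

The map $F_0(z)$ is uniformly within $n^{3/2}$ of $m|Az|_1\mathbf e/(4\sqrt n)$. By homogeneity and (17),
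$$
\rho_*:=\min\rho=\frac{R}{\sqrt{1+m^2\,\mathrm{cut}/16}}+O(n^{3/2}).
$$
The function $\rho$ is $2$-Lipschitz, so integrating over a unit ball around a minimizer bounds $p(x)$ from below. The inequality $\rho(z)^2\ge(1-1/R)\rho_*^2+|z|^2/R$ bounds it from above. Together they give, uniformly on the support of $\mu$,
$$
-\frac{2\log p(x)}{R^2}=\frac1{1+m^2\,\mathrm{cut}/16}+o(1).\tag{18}
$$
In particular, $\mathrm{KL}(\mu|\nu)\le(1/2+o(1))R^2$.

**The reduction.** Suppose that a certificate has the stated guarantee, and run it once on $x\sim\mu$. Since $\mathbb E(\ell-\log p)_+\le1$, two applications of Markov's inequality give
$$
-3\le\log p(x)-\ell(x)\le10(\mathrm{Gap}+1)
$$
with probability at least $0.8$. On this event, $-2\ell(x)/R^2$ estimates the right side of (18) within $10cm^2+o(1)$.

The derivative of that expression in $\mathrm{cut}$ has magnitude at least $m^2/19$. We thus obtain $\mathrm{cut}$ within $190c+o(1)$, in randomized polynomial time. For $c=\delta_0/200$, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
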